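\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\Sb}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Newton}{\mathsf{Newton}}
\newcommand{\Path}{\mathsf{Path}}

\title{A semismooth Newton method for semidefinite programming\\
with doubly logarithmic complexity under an error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
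We propose a safeguarded semismooth Newton method for semidefinite programming and bound its total work, from any starting point, under a local error bound alone. For matrices of order $n$, it reaches residual $\varepsilon$ after
$\Oc(n^{3/2}\log\chi+n\log\log(R/\varepsilon))$
linear systems. Here $R$ is the initial distance to the solution set, and $\chi$ is determined by $R$ and the two constants of the error bound. Strict complementarity, nondegeneracy and uniqueness may all fail, and none of the constants has to be known. The bound does not involve the smallest nonzero eigenvalue of a solution, which governs the existing local analyses and can be arbitrarily small. In this sense it is a semidefinite counterpart of the theorems of Tardos and of Vavasis and Ye. The method eventually solves one linear system per iteration and converges Q-quadratically. Without the error bound it needs $\Oc(\sqrt n\log(R/\varepsilon))$ linear systems. We also show by example that an earlier superlinear convergence theorem under the error bound fails as stated.
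\end{abstract}

\section{Introduction}\label{sec:intro}

We ask how many Newton systems are needed to solve the semidefinite programming (SDP) problem
\begin{equation}\label{prob}
\min\ \ip{c}{x}\quad\text{s.t.}\quad \A x=b,\quad x\in\K
\end{equation}
to very high accuracy. The variable lies in the space $\Sb$ of real symmetric matrices of order $n$ with a fixed block diagonal pattern, $\K\subset\Sb$ is the positive semidefinite cone, and $\A:\Sb\to\mathbb R^m$ is linear and surjective. Blocks of order one are allowed. Linear inequalities and elementwise nonnegativity are therefore covered, with their slack variables counted in $n$.

Two kinds of guarantee are available for \eqref{prob}. Global complexity bounds are explicit, but they grow linearly with the number of correct digits. Superlinear convergence theorems replace this number by its logarithm, but only inside a neighborhood that depends on the solution. For semismooth Newton methods the neighborhood shrinks with the smallest nonzero eigenvalue of the optimal primal and dual matrices. We prove a global and explicit bound that is doubly logarithmic in the accuracy and does not contain this eigenvalue.

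\subsection{Literature review}

Interior point methods solve \eqref{prob} in $\Oc(\sqrt n\log(1/\varepsilon))$ iterations \citep{NN94}, and the theory extends to monotone semidefinite complementarity problems \citep{KSH97}. Polynomial bounds are also known for a proximal interior point method \citep{PG22} and for a smoothing Newton method \citep{DDLZ26}. Classical superlinear results assume strict complementarity (SC) \citep{LSZ98}. \citet{MST26} approach the case without SC through the ramification of central paths.

Semismooth Newton methods underlie several solvers for large SDPs \citep{ZST10,LWYY18,DHDW25}. They converge superlinearly under SC and a local error bound \citep{HTPW25}. To dispense with SC, \citet{FDL25} set small eigenvalues to zero and require one particular generalized Jacobian to be nonsingular. \citet{BDFL26} give a globally convergent Gauss--Newton method on inertia strata. Its fast local rate needs the second order sufficient condition, the strict Robinson constraint qualification, and a threshold below the smallest nonzero eigenvalue. Both works concern isolated solutions.

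Our starting point is the method SSNCP of \citet{DHDW25}, which combines eigenvalue thresholding with the local error bound in order to treat nonisolated solutions. Near a KKT point, this bound follows from SC \citep{J26} and also from the two regularity conditions just mentioned \citep{DSZ17}. The complexity stated for SSNCP is $\widetilde\Oc(\varepsilon^{-3/2})$ iterations for a squared residual of $\varepsilon$. Under the local hypotheses it becomes $\widetilde\Oc(\varepsilon_0^{-3/2})+\Oc(\log\log(\varepsilon_0/\varepsilon))$, with an unquantified $\varepsilon_0$. These hypotheses again include a threshold below the smallest nonzero eigenvalue, as well as an iterate on the active manifold. \citet{KJY25} suggest that the same eigenvalue delays the linear convergence of ADMM. Asymptotic superlinear results under error bounds are also known for monotone complementarity problems over the orthant \citep{DYF02} and, with several evaluations per step, for general semismooth problems \citep{CD22}.

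In linear programming, dependence on the small entries of a solution was removed by \citet{T86} and \citet{VY96}, whose bounds involve only the constraint matrix. \citet{DNV20} obtain such bounds from a sequence of low accuracy solves. These algorithms rely on polyhedral proximity theorems and end with an exact rational solution. Neither is available for SDP.

\subsection{Contributions}

Our results are the following.

(1) Under the error bound assumed by \citet{DHDW25}, our method reaches residual $\varepsilon$ after
\[
\Oc\big(n^{3/2}\log\chi+n\log\log(16+R/\varepsilon)\big)
\]
linear systems (Theorem~\ref{thm:main}). The hidden constant is absolute and the condition number $\chi$ is defined in \eqref{eq:chi}. To our knowledge, no earlier bound for SDP is doubly logarithmic in the accuracy, polynomial in $n$ and $\log\chi$, and free of any eigenvalue gap. It follows that the sign of the optimal value can be decided \emph{exactly} with polynomially many Newton systems when $R$ and the error bound constants have polynomial bit length (Corollary~\ref{cor:exact}). For strongly convex quadratic minimization over $\K$, the bound is independent of the linear term (Corollary~\ref{cor:qp}).

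(2) Under the same assumption, the method eventually takes only corrected semismooth Newton steps, with regularization proportional to the residual, and converges Q-quadratically (Theorem~\ref{thm:local}). No assumption is made on thresholds or on the position of the iterates. If only a KKT point exists, it needs $\Oc(\sqrt n\log(2+R/\varepsilon))$ linear systems (Theorem~\ref{thm:global}).

(3) We exhibit an SDP of order four that satisfies the error bound and on which the corrected SSNCP step has spurious fixed points arbitrarily close to the unique solution (Proposition~\ref{prop:counter}). Thus a change to that step is necessary.

The main estimate is Proposition~\ref{prop:gap}. We choose the generalized Jacobian with weight $1/2$ on the thresholded block. One Newton step then crosses any range of scales that a nearby solution's spectrum avoids, with constants that do not depend on the data. Only $n$ scales can obstruct this, and they are crossed by a short interior point phase. Alternating short steps with jumps across gaps is the idea of \citet{VY96}. Our rule of squaring a parameter after a success and taking its square root after a failure comes from real root refinement \citep{A14,S12}.

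We work in exact arithmetic and count linear systems. Each is accompanied by $\Oc(1)$ eigenvalue decompositions. The numerical constants are chosen to keep the proofs short, and we report no experiments.

\subsection{Notation}

Matrices carry the Frobenius norm and linear operators the induced norm. The projection onto $\K$ is $\Pi$, and $|z|=\Pi(z)+\Pi(-z)=2\Pi(z)-z$. Both maps are $1$-Lipschitz. Eigenvalues are ordered as $\lambda_1(z)\ge\dots\ge\lambda_n(z)$. We often use the Hoffman--Wielandt inequality $\|\lambda(z)-\lambda(z')\|\le\|z-z'\|$. The symbol $\circ$ denotes the Hadamard product, $[a,b]=ab-ba$, and $\log^+t=\max\{\log t,0\}$. Constants in $\Oc(\cdot)$ are absolute unless we say otherwise.

\subsection{Organization}

Section~\ref{sec:prelim} rewrites the optimality conditions and the error bound. Section~\ref{sec:method} describes the method. Section~\ref{sec:analysis} proves global convergence, local convergence and the complexity bound. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

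\section{Preliminaries}\label{sec:prelim}

\subsection{An equivalent absolute value equation}

Let $U:\Sb\to\Sb$ be linear with $\|U\|\le1$, and let $g\in\Sb$. We solve
\begin{equation}\label{eq:G}
G(z):=\tfrac12(z-U|z|)-g=0,
\end{equation}
a matrix version of the absolute value equations of \citet{MM06}. Its solution set is denoted by $Z_*$.

For problem \eqref{prob}, fix $\sigma>0$ and put $\A^\dagger=\A^*(\A\A^*)^{-1}$, $P=\A^\dagger\A$ and $P^\perp=I-P$. The choice $U=I-2P$, $g=\A^\dagger b-\sigma P^\perp c$ gives
\[
G(z)=\A^\dagger(\A\Pi(z)-b)-P^\perp(\Pi(-z)-\sigma c),
\]
which is the Douglas--Rachford residual, as in \citet{LWYY18}. It vanishes exactly when $\Pi(z)$ and $\Pi(-z)/\sigma$ are the primal matrix and the dual slack of a KKT point. The analysis applies to every equation \eqref{eq:G}, and the following assumption is always in force.

\begin{assum}\label{as:exist}
The set $Z_*$ is nonempty. For \eqref{prob}, this means that a KKT point exists.
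\end{assum}

For $x,s\in\Sb$ define $\Gamma(x,s)=\frac12(x-s-U(x+s))-g$, so that $G(z)=\Gamma(\Pi(z),\Pi(-z))$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\Delta x,\Delta s,\Delta\Gamma$ are the differences of $x$, $s$, $\Gamma(x,s)$ between two pairs, then
\[
\ip{\Delta x}{\Delta s}\ge-\ip{\Delta\Gamma}{\Delta x-\Delta s-\Delta\Gamma}.
\]
\item[(b)] We have $\|G(x-s)-\Gamma(x,s)\|\le\|\Pi(x-s)-x\|$. The right side is at most $\ip{x}{s}^{1/2}$ if $x,s\in\K$.
\item[(c)] We have $\ip{G(z)-G(z')}{z-z'}\ge\|G(z)-G(z')\|^2$. In particular, $\|G(z)\|\le\dist(z,Z_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Delta x-\Delta s-2\Delta\Gamma=U(\Delta x+\Delta s)$, the norm of the left side is at most $\|\Delta x+\Delta s\|$. Squaring gives (a).

For $z=x-s$ we have $G(z)-\Gamma(x,s)=U(x-\Pi(z))$. If $x,s\in\K$, then
$\|x-\Pi(z)\|^2=\ip{x-\Pi(z)}{s-\Pi(-z)}\le\ip{x}{s}$.
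This proves (b).

Two complementary pairs in $\K\times\K$ satisfy $\ip{\Delta x}{\Delta s}\le0$, so (c) follows from (a).
\end{proof}

\subsection{The local error bound}

We use the error bound in the following form.

\begin{assum}\label{as:eb}
There are $\kappa\ge1$ and $\eta\in(0,\infty]$ such that $\dist(z,Z_*)\le\kappa\|G(z)\|$ whenever $\|G(z)\|<\eta$.
\end{assum}

For a starting point $z_{\rm in}$, set
\begin{equation}\label{eq:chi}
R=\dist(z_{\rm in},Z_*),\qquad \chi=2+\kappa+R/\eta .
\end{equation}

We check that Assumption~\ref{as:eb} follows from the condition of \citet{DHDW25}. For $w=(y,x)$ let $\mathcal Z(w)=x+\sigma(\A^*y-c)$. Their residual for \eqref{prob} is
\[
F(w)=\big(\A\Pi(\mathcal Z(w))-b,\ \sigma^{-1}(x-\Pi(\mathcal Z(w)))\big),
\]
with zero set $W_*$. Their condition asks for $\gamma_l\in(0,1]$ and $r>0$ such that
\begin{equation}\label{eq:ebF}
\|F(w)\|\ge\gamma_l\dist(w,W_*)\quad\text{whenever }\dist(w,W_*)\le r .
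\end{equation}
Define $w(z)=(y(z),x(z))$ by $y(z)=(\A^\dagger)^*(c-\Pi(-z)/\sigma)$ and $x(z)=z-\sigma(\A^*y(z)-c)$.

\begin{lemma}\label{lem:transfer}
Let $C_\A=2+(1+\sigma)\|\A\|+(1+\|\A^\dagger\|)/\sigma$. Then $\|F(w(z))\|\le C_\A\|G(z)\|$ for all $z$. Moreover, \eqref{eq:ebF} implies Assumption~\ref{as:eb} with $\kappa=C_\A^2/\gamma_l$ and $\eta=r/(C_\A\kappa^2)$.
\end{lemma}

\begin{proof}
Substitution gives $\mathcal Z(w(z))=z$ and $F(w(z))=(\A G(z),\sigma^{-1}P^\perp G(z))$. This proves the first claim. The maps $w(\cdot)$ and $\mathcal Z$ are $C_\A$-Lipschitz, with $w(Z_*)\subset W_*$ and $\mathcal Z(W_*)\subset Z_*$.

Put $r'=r/C_\A$. If $\dist(z,Z_*)\le r'$, then \eqref{eq:ebF} applies to $w(z)$, and
\[
\dist(z,Z_*)\le C_\A\dist(w(z),W_*)\le\kappa\|G(z)\|.
\]
If $\dist(z,Z_*)>r'$, let $\bar z$ be a nearest solution, $e=(z-\bar z)/\|z-\bar z\|$, and $z'=\bar z+r'e$. Then $\dist(z',Z_*)=r'$. Lemma~\ref{lem:basic}(c) and the first case give
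\[
\|G(z)\|\ge\ip{G(z)}{e}\ge\ip{G(z')}{e}\ge\|G(z')\|^2/r'\ge r'/\kappa^2=\eta .\qedhere
\]
\end{proof}

\section{A safeguarded semismooth Newton method}\label{sec:method}

The method uses two routines. Each takes a point $z$, a guess $\rho>0$ for its distance to a solution, and a parameter $\tau>0$.

\subsection{A correction step and a generalized Jacobian}\label{sec:newton}

Let $\tilde z$ be obtained from $z$ by setting every eigenvalue of modulus at most $2\rho$ to zero. This is the correction of \citet{FDL25} and \citet{DHDW25}. Write $\tilde z=Q\diag(\lambda_1,\dots,\lambda_n)Q^\top$ with $\lambda_i=\lambda_i(\tilde z)$. Let $\alpha,\beta,\gamma$ index the positive, zero and negative eigenvalues. Define
\begin{equation}\label{eq:D}
Dh=Q\big(\Sigma\circ(Q^\top hQ)\big)Q^\top,\qquad
\Sigma_{ij}=\begin{cases}
\dfrac12,&i,j\in\beta,\\[2mm]
\dfrac{\max\{\lambda_i,0\}+\max\{\lambda_j,0\}}{|\lambda_i|+|\lambda_j|},&\text{otherwise}.
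\end{cases}
\end{equation}
Then $D\tilde z=\Pi(\tilde z)$. The operator $D$ belongs to the Clarke Jacobian of $\Pi$ at $\tilde z$, because it is the average of the two limits of $\Pi'(\tilde z\pm tQ_\beta Q_\beta^\top)$ as $t\downarrow0$. With $J=\frac12(I-U(2D-I))$, the first routine is
\begin{equation}\label{eq:newton}
\Newton(z,\rho,\tau)=\tilde z-(J+\tau I)^{-1}G(\tilde z).
\end{equation}

Write $h_{\beta\beta}=Q_\beta^\top hQ_\beta$. Lemma~\ref{lem:basic}(a) with $\Delta x=Dh$, $\Delta s=Dh-h$ and $\Delta\Gamma=Jh$ yields
\begin{equation}\label{eq:coercive}
\ip{Jh}{h}\ge\ip{Dh}{h-Dh}\ge\tfrac14\|h_{\beta\beta}\|^2 .
\end{equation}
In particular, \eqref{eq:newton} is well defined. Inequality \eqref{eq:coercive} is the reason for the weight $1/2$. Even if $J$ is singular, it controls the one block on which the directional derivative of $\Pi$ is nonlinear.

\subsection{A path-following safeguard}

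The second routine, $\Path(z,\rho,\tau)$ with $\tau<1$, is a short-step interior point method with a proximal term centered at $z$. For $t\in(0,1]$ put
\[
\nu_t=t\rho^2/n,\qquad
\mathcal L_t=\{(x,s):(1-t)\Gamma(x,s)+t(x-s-z)=0\}.
\]
It starts from $t=1$, $x=\frac12\big(z+(z^2+4\nu_1I)^{1/2}\big)$ and $s=x-z=\nu_1x^{-1}$. Let $\theta=1/(10\sqrt n)$. While $t>\tau$, it sets $t'=t/(1+\theta)$, solves the linear system
\begin{equation}\label{eq:pathstep}
(x',s')\in\mathcal L_{t'},\qquad s'=\nu_{t'}(2x^{-1}-x^{-1}x'x^{-1}),
\end{equation}
and replaces $(t,x,s)$ by $(t',x',s')$. It reports failure if some $x'$ is not positive definite. Otherwise it returns $x-s$.

\subsection{The globalized method}

Given $M\ge100$, we say that a trial point $z^+$ \emph{passes the $M$-test at $z$} if
\begin{equation}\label{eq:test}
\|z^+-z\|\le5M\|G(z)\|\quad\text{and}\quad\|G(z^+)\|\le M^{-2}\|G(z)\|.
\end{equation}
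A failed call of $\Path$ does not pass. In Algorithm~\ref{alg:inner}, $M_k$ sets the size of the attempted reduction and $N_k$ estimates the error bound constant.

\begin{algorithm}[ht]
\caption{Inner iteration}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE A point $z^0$ and a tolerance $\varepsilon\ge0$. Put $M_0=N_0=100$.
\FOR{$k=0,1,\dots$, as long as $\delta_k:=\|G(z^k)\|>\varepsilon$}
\STATE Put $\rho_k=M_k\delta_k$ and $\tau_k=M_k^{-8}$.
\STATE Compute $z^+=\Newton(z^k,\rho_k,\tau_k)$ if $M_k>N_k$, and $z^+=\Path(z^k,\rho_k,\tau_k)$ otherwise.
\IF{$z^+$ passes the $M_k$-test at $z^k$}
\STATE $(z^{k+1},M_{k+1},N_{k+1})=(z^+,M_k^2,N_k)$ \hfill(accepted step)
\ELSIF{$M_k>N_k$}
\STATE $(z^{k+1},M_{k+1},N_{k+1})=(z^k,M_k^{1/2},N_k)$ \hfill(rejected Newton step)
\ELSE
\STATE $(z^{k+1},M_{k+1},N_{k+1})=(z^k,M_k^2,N_k^2)$ \hfill(rejected path phase)
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

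Algorithm~\ref{alg:inner} already attains our complexity bounds. Algorithm~\ref{alg:outer} adds \emph{full steps}, whose regularization is proportional to the residual, to obtain the quadratic rate.

\begin{algorithm}[ht]
\caption{A safeguarded semismooth Newton method for \eqref{eq:G}}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE A point $z=z_{\rm in}$ and a tolerance $\varepsilon\ge0$. Put $\delta_{\rm in}=\|G(z_{\rm in})\|$. Stop as soon as the current point has residual at most $\varepsilon$.
\FOR{rounds $i=1,2,\dots$}
\REPEAT
\STATE With $\delta=\|G(z)\|$, compute the full step $z^+=\Newton(z,\sqrt{\delta\delta_{\rm in}},\delta/\delta_{\rm in})$.
\STATE Accept $z\leftarrow z^+$ if $z^+$ passes the $100i$-test at $z$ and $\|G(z^+)\|\le\delta\sqrt{\delta/\delta_{\rm in}}$.
\UNTIL{a full step is rejected}
\STATE Run Algorithm~\ref{alg:inner} from $z$ for at most $2^i$ linear systems, and let $z$ be its last iterate.
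\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Solving the linear systems}

The second equation in \eqref{eq:pathstep} can be written as $x'=D(x'-s'+2\nu_{t'}x^{-1})$. Here $D$ is the Hadamard multiplier in the eigenbasis of $x$ with weights
$\Sigma_{ij}=\lambda_i(x)\lambda_j(x)/(\lambda_i(x)\lambda_j(x)+\nu_{t'})$.
Hence both routines solve systems $(J+\tau I)d=f$ with $J=\frac12(I-U(2D-I))$ and $0\le\Sigma_{ij}\le1$. In \eqref{eq:pathstep} the shift is $t'/(1-t')$.

For problem \eqref{prob} we have $J=I-D+P(2D-I)$. With $V=((1+\tau)I-D)^{-1}$, the solution is $d=V(f-\A^*u)$, where
\[
\A(D+\tau I)V\A^*u=\A(2D-I)Vf .
\]
This system is positive definite and of order $m$. The operator $(D+\tau I)V$ is again a Hadamard multiplier in the eigenbasis, as in existing semismooth Newton solvers.

\section{Convergence analysis}\label{sec:analysis}

The \emph{cost} of a computation is the number of linear systems it solves. The tolerance $\varepsilon$ affects only the stopping time, not the iterates.

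\subsection{Global convergence}

The safeguard succeeds whenever $\rho$ is large enough. The proof adapts the standard short-step argument.

\begin{lemma}\label{lem:path}
The routine $\Path(z,\rho,\tau)$ is well defined and costs at most $\lceil11\sqrt n\log(1/\tau)\rceil$. If $\dist(z,Z_*)\le\rho$, it returns a point $z^+$ with
\[
\|z^+-z\|\le2\rho,\qquad\|G(z^+)\|\le4\sqrt\tau\rho .
\]
\end{lemma}

\begin{proof}
To a pair $(x,s)$ attach $p=x-s-z-\Gamma(x,s)$. On $\mathcal L_t$ we have $\Gamma=-tp$ and $x-s-z=(1-t)p$. Lemma~\ref{lem:basic}(a) reads
\begin{equation}\label{eq:mono}
\ip{\Delta x}{\Delta s}\ge-\ip{\Delta\Gamma}{\Delta p}.
\end{equation}
A solution $(\Delta x,\Delta s)$ of the homogeneous version of \eqref{eq:pathstep} therefore satisfies
$-\nu_{t'}\|x^{-1/2}\Delta x\,x^{-1/2}\|^2\ge t'\|\Delta p\|^2$,
so it is zero. Thus the square system \eqref{eq:pathstep} is uniquely solvable. The cost bound follows from $\log(1+\theta)\ge\theta/1.1$.

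Now let $\bar z\in Z_*$ satisfy $\|\bar z-z\|\le\rho$. We prove by induction that
\begin{equation}\label{eq:central}
(x,s)\in\mathcal L_t,\qquad x,s\succ0,\qquad\|\nu_t^{-1}x^{1/2}sx^{1/2}-I\|\le\tfrac14 .
\end{equation}
This holds at $t=1$. Whenever it holds, $\ip{x}{s}\le2n\nu_t=2t\rho^2$. The complementary pair $(\Pi(\bar z),\Pi(-\bar z))$ has $\Gamma=0$ and attached vector $\bar z-z$. Comparing it with $(x,s)$ in \eqref{eq:mono} gives
\[
t\ip{p}{p-(\bar z-z)}\le\ip{x-\Pi(\bar z)}{s-\Pi(-\bar z)}\le\ip{x}{s}\le2t\rho^2 .
\]
Hence $\|p\|\le2\rho$.

For the next pair, \eqref{eq:mono} and $t=(1+\theta)t'$ give
\[
\ip{x'-x}{s'-s}\ge t'\|p'-p\|^2-\theta t'\ip{p}{p'-p}
\ge-\tfrac14\theta^2t'\|p\|^2\ge-\nu_{t'}/100 .
\]
Put $H=x^{-1/2}x'x^{-1/2}-I$ and $E=\nu_{t'}^{-1}x^{1/2}sx^{1/2}-I$. Then $\|E\|\le(1+\theta)/4+\theta\sqrt n\le3/8$. By \eqref{eq:pathstep}, $x^{1/2}s'x^{1/2}=\nu_{t'}(I-H)$, so $\ip{x'-x}{s'-s}=-\nu_{t'}\ip{H}{H+E}$. It follows that
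\[
\|H\|^2\le\tfrac38\|H\|+\tfrac1{100},\qquad\text{hence}\qquad\|H\|\le\tfrac25 .
\]
Therefore $x',s'\succ0$. The matrix $x's'/\nu_{t'}$ is similar to $I-H^2$, and $\|H^2\|\le\frac14$. This proves \eqref{eq:central} for the next pair.

At the end $t\le\tau$ and $\|z^+-z\|=(1-t)\|p\|\le2\rho$. Lemma~\ref{lem:basic}(b) gives
$\|G(z^+)\|\le t\|p\|+\ip{x}{s}^{1/2}\le2\tau\rho+\sqrt{2\tau}\rho\le4\sqrt\tau\rho$.
\end{proof}

In Algorithm~\ref{alg:inner} we have $4\sqrt{\tau_k}\rho_k=4M_k^{-3}\delta_k\le M_k^{-2}\delta_k$. Consequently, iteration $k$ is accepted whenever
\begin{equation}\label{eq:suff}
\|z^+-z^k\|\le5\rho_k\quad\text{and}\quad\|G(z^+)\|\le4\sqrt{\tau_k}\rho_k .
\end{equation}

Call a number $\bar\chi\ge100$ \emph{admissible} for a run of either algorithm if $\dist(z,Z_*)\le\bar\chi\|G(z)\|$ at every iterate $z$ with $\|G(z)\|>\varepsilon$. The iterates of Algorithm~\ref{alg:outer} include those of its calls to Algorithm~\ref{alg:inner}.

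\begin{lemma}\label{lem:adm}
For a run started at $z_{\rm in}$ with $\varepsilon>0$, the number $\max\{100,11(R/\varepsilon)^{3/2}\}$ is admissible. Under Assumption~\ref{as:eb}, so is $\max\{100,\kappa,11(R/\eta)^{3/2}\}$.
\end{lemma}

\begin{proof}
Let $z$ be an iterate with residual $\delta>0$. Every earlier move passed an $M$-test with $100\le M\le(\delta_{\rm in}/\delta)^{1/2}$. The residuals from which these moves started sum to at most $2\delta_{\rm in}$. Since $\delta\le\delta_{\rm in}\le R$,
\[
\dist(z,Z_*)\le R+10\delta_{\rm in}(\delta_{\rm in}/\delta)^{1/2}\le11(R/\delta)^{3/2}\delta .
\]
This proves the first claim. For the second, use this estimate if $\delta\ge\eta$ and Assumption~\ref{as:eb} if $\delta<\eta$.
\end{proof}

The parameters $M_k\ge N_k$ always have the form $100^{2^j}$ with an integer $j\ge0$. We call $j$ the \emph{level} of the parameter.

\begin{lemma}\label{lem:book}
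Consider a run of Algorithm~\ref{alg:inner} with $\delta_0>\varepsilon>0$, and let $\bar\chi$ be admissible. At every iteration $K$ that is executed, the following hold.
\begin{enumerate}
\item[(a)] $N_K\le\bar\chi^2$, and the logarithms of the distinct values among $N_0,\dots,N_K$ sum to at most $4\log\bar\chi$.
\item[(b)] If $M_K>N_K$, then $M_K\le\delta_0/\delta_K$.
\item[(c)] Before iteration $K$, the number of accepted steps minus the number of rejected Newton steps equals the level of $M_K$ minus the level of $N_K$.
\end{enumerate}
Moreover, the run stops at cost $\Oc(\sqrt n\log(\bar\chi\delta_0/\varepsilon))$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:path} and \eqref{eq:suff}, a path phase is rejected only if $N_k<\bar\chi$. Each change of $N_k$ doubles its logarithm. This proves (a).

After an accepted step, $M_{k+1}\delta_{k+1}\le\delta_k\le\delta_0$. A rejected Newton step decreases $M_k$, and a rejected path phase leaves $M_{k+1}=N_{k+1}$. Thus (b) follows by induction. Part (c) follows directly from the updates.

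Iteration $k$ costs at least $1$ and at most $\Oc(\sqrt n\log M_k)$. The accepted steps before $K$ satisfy $\sum2\log M_k\le\log(\delta_0/\varepsilon)$. By (c), they are at least as numerous as the rejected Newton steps, which cost $1$ each. By (a), the rejected path phases and iteration $K$ itself cost $\Oc(\sqrt n\log\bar\chi)$ in total. The resulting bound holds for every executed $K$, so the run stops within it.
\end{proof}

\begin{lemma}\label{lem:outer}
Let $\delta_{\rm in}>\varepsilon>0$ and $T\ge1$. Suppose that every call in Algorithm~\ref{alg:outer} would reach residual $\varepsilon$ at cost at most $T$ if it were not interrupted. Then Algorithm~\ref{alg:outer} stops at cost $\Oc(T+\log\log(16+R/\varepsilon))$.
\end{lemma}

\begin{proof}
The algorithm stops no later than the first round with $2^i\ge T$. The calls and the rejected full steps therefore cost $\Oc(T)$. After the first accepted full step, $\log(\delta_{\rm in}/\delta)\ge\log10^4$. Each further accepted full step multiplies this quantity by at least $3/2$.
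\end{proof}

\begin{theorem}\label{thm:global}
Under Assumption~\ref{as:exist}, for every $\varepsilon>0$, Algorithm~\ref{alg:outer} finds $z$ with $\|G(z)\|\le\varepsilon$ at cost $\Oc(\sqrt n\log(2+R/\varepsilon))$.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:adm} uses only the tests \eqref{eq:test}, so it also covers a call that is continued beyond its budget. Every call starts with $\delta_0\le\delta_{\rm in}\le R$. Combine the first admissible number in Lemma~\ref{lem:adm} with Lemmas~\ref{lem:book} and~\ref{lem:outer}.
\end{proof}

\subsection{Local convergence}

We use the notation of Section~\ref{sec:newton}. Let $\mu$ be the smallest modulus of a nonzero eigenvalue of $\tilde z$, with $\mu=\infty$ if $\tilde z=0$. The next lemma is a quantitative form of the strong semismoothness of $\Pi$ \citep{SS02}; see \citet{KJY25} for a related estimate at nonsingular matrices. We need constants that depend neither on $n$ nor on $\|\tilde z\|$, and we obtain them from the usual block diagonalizing rotation of perturbation theory.

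\begin{lemma}\label{lem:expand}
If $\|h\|\le\mu/2$, then
\begin{align}
\|\Pi(\tilde z+h)-D(\tilde z+h)\|&\le\tfrac12\|h_{\beta\beta}\|+6\|h\|^2/\mu,\label{eq:exp1}\\
\|h_{\beta\beta}\|&\le\Big(\sum_{i\in\beta}\lambda_i(\tilde z+h)^2\Big)^{1/2}+3\|h\|^2/\mu.\label{eq:exp2}
\end{align}
\end{lemma}

\begin{proof}
Work in the eigenbasis of $\tilde z$. Write $h=h_d+h_o$ with $h_d=\diag(h_{\alpha\alpha},h_{\beta\beta},h_{\gamma\gamma})$. Set $\Omega_{ij}=h_{ij}/(\lambda_j-\lambda_i)$ if $i$ and $j$ lie in different sets among $\alpha,\beta,\gamma$, and $\Omega_{ij}=0$ otherwise. Then $\Omega$ is skew-symmetric and
\[
\|\Omega\|\le\|h\|/\mu,\qquad[\Omega,\tilde z]=h_o,\qquad[\Omega,\Pi(\tilde z)]=Dh_o .
\]
Let $\mathcal R(a)=e^\Omega ae^{-\Omega}$. Conjugation by $e^{t\Omega}$ is an isometry and $\|[\Omega,a]\|\le2\|\Omega\|\|a\|$. Taylor's formula in $t$ therefore gives
\begin{equation}\label{eq:taylor}
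\|\mathcal R(a_0+a_1)-a_0-[\Omega,a_0]-a_1\|\le\|\Omega\|\big(\|[\Omega,a_0]\|+2\|a_1\|\big).
\end{equation}
Since $\|h\|\le\mu/2$, we have $\Pi(\tilde z+h_d)=\Pi(\tilde z)+q$ with $q=\diag(h_{\alpha\alpha},\Pi(h_{\beta\beta}),0)$. Each of $h_o,h_d,Dh_o,q$ has norm at most $\|h\|$. Applying \eqref{eq:taylor} to $(\tilde z,h_d)$ and to $(\Pi(\tilde z),q)$ yields
\begin{align}
\|\mathcal R(\tilde z+h_d)-(\tilde z+h)\|&\le3\|h\|^2/\mu,\label{eq:rot}\\
\|\mathcal R(\Pi(\tilde z+h_d))-\Pi(\tilde z)-Dh_o-q\|&\le3\|h\|^2/\mu.\notag
\end{align}
The projection is $1$-Lipschitz and commutes with $\mathcal R$. Hence
\[
\|\Pi(\tilde z+h)-D\tilde z-Dh_o-q\|\le6\|h\|^2/\mu .
\]
As $q-Dh_d=\diag(0,\frac12|h_{\beta\beta}|,0)$, inequality \eqref{eq:exp1} follows.

The eigenvalues of $\tilde z+h_d$ in the positions $\beta$ are those of $h_{\beta\beta}$. So \eqref{eq:exp2} follows from \eqref{eq:rot} and the Hoffman--Wielandt inequality.
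\end{proof}

The following estimate for one step holds at every solution and does not use the error bound.

\begin{lemma}\label{lem:step}
Let $\bar z\in Z_*$, $z^+=\Newton(z,\rho,\tau)$, $h=\bar z-\tilde z$ and $v=z^+-\bar z$. Put
\[
\omega=\Big(\sum_{i\in\beta}\lambda_i(\bar z)^2\Big)^{1/2}+\frac{8\|h\|^2}{\mu},\qquad
B=\|h\|+\frac\omega\tau .
\]
If $4B\le\mu$, then $\|v\|\le B$, $\|Jv\|\le2\tau B$, $\|v_{\beta\beta}\|\le\sqrt\tau B$, and
\begin{equation}\label{eq:step}
\|G(z^+)\|\le\tfrac12\|v_{\beta\beta}\|+3\tau B+24B^2/\mu .
\end{equation}
\end{lemma}

\begin{proof}
The linear model of $G$ is $\widehat G(z')=G(\tilde z)+J(z'-\tilde z)=\Gamma(Dz',Dz'-z')$. By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:model}
\|G(z')-\widehat G(z')\|\le\|\Pi(z')-Dz'\|.
\end{equation}
Lemma~\ref{lem:expand} and $G(\bar z)=0$ then give $\|h_{\beta\beta}\|\le\omega$ and $\|\widehat G(\bar z)\|\le\omega$.

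By \eqref{eq:newton}, $\widehat G(z^+)=-\tau(v+h)$. Thus $(J+\tau I)v=-\widehat G(\bar z)-\tau h$, and this has norm at most $\tau B$. Taking the inner product with $v$ and using \eqref{eq:coercive}, we get
\[
\tfrac14\|v_{\beta\beta}\|^2\le\tau\|v\|(B-\|v\|)\le\tfrac14\tau B^2 .
\]
The three bounds on $v$ follow. Finally, $\|v+h\|\le2B\le\mu/2$. So \eqref{eq:model} and \eqref{eq:exp1} give
\[
\|G(z^+)\|\le2\tau B+\tfrac12(\|v_{\beta\beta}\|+\omega)+24B^2/\mu .
\]
Since $\omega\le\tau B$, this implies \eqref{eq:step}.
\end{proof}

\begin{lemma}\label{lem:quad}
Fix $\bar z\in Z_*$, $a>0$ and $\delta_{\rm in}>0$. There is a constant $C$ with the following property. If $\delta=\|G(z)\|>0$ is sufficiently small and $\|z-\bar z\|\le a\delta$, then the full step $z^+$ satisfies
\[
\|z^+-z\|\le C\delta,\qquad\|G(z^+)\|\le C\delta^2 .
\]
\end{lemma}

\begin{proof}
In this proof, constants may depend on the data, $\bar z$, $a$ and $\delta_{\rm in}$. The threshold $2\sqrt{\delta\delta_{\rm in}}$ tends to zero and eventually exceeds $a\delta$. Hence, for small $\delta$, the matrices $\tilde z$ and $\bar z$ have the same inertia, $\|h\|\le2a\delta$, and $\mu$ is bounded away from zero. In Lemma~\ref{lem:step} we have $\omega=\Oc(\delta^2)$ and $B=\Oc(\delta)$. Thus $\|v\|=\Oc(\delta)$ and $\|Jv\|=\Oc(\delta^2)$. By \eqref{eq:step}, it remains to prove $\|v_{\beta\beta}\|=\Oc(\delta^2)$.

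Let $L_u(h)=uh+hu$ on symmetric matrices. Then $2D-I=L_{|\tilde z|}^\dagger L_{\tilde z}$, and $\mathcal B=I-L_{|\tilde z|}^\dagger L_{|\tilde z|}$ is the projection onto the $\beta\beta$ block. Let $\bar J$ and $\bar{\mathcal B}$ be the operators formed from $\bar z$ in place of $\tilde z$. The operators $L_{|\tilde z|}$ and $L_{|\bar z|}$ have the same rank, and the pseudoinverse is locally Lipschitz on operators of fixed rank. Hence $J-\bar J$ and $\mathcal B-\bar{\mathcal B}$ have norm $\Oc(\delta)$.

By \eqref{eq:coercive} at $\bar z$, we have $\ker\bar J\subset\ker\bar{\mathcal B}$. Therefore $\|\bar{\mathcal B}v\|=\Oc(\|\bar Jv\|)=\Oc(\delta^2)$, and so $\|v_{\beta\beta}\|=\|\mathcal Bv\|=\Oc(\delta^2)$.
\end{proof}

\begin{theorem}\label{thm:local}
Let Assumptions~\ref{as:exist} and~\ref{as:eb} hold, and run Algorithm~\ref{alg:outer} with $\varepsilon=0$. Either it stops at a solution, or after finitely many linear systems it takes only full steps, accepts all of them, and converges Q-quadratically to a point of $Z_*$.
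\end{theorem}

\begin{proof}
Suppose that it does not stop. By Theorem~\ref{thm:global}, the residual tends to zero. Put $\bar\kappa=\max\{100,\kappa\}$.

Consider a call of Algorithm~\ref{alg:inner} with $\delta_0<\eta$. Then $\bar\kappa$ is admissible, so $N_k\le\bar\kappa^2$. The ratio $\rho_k/N_k$ starts at $\delta_0$. It is unchanged by a rejected path phase and is divided by at least $100$ at every other iteration. Summing the bounds $5\rho_k$ over accepted steps shows that the call moves the point by at most $10\bar\kappa^2\delta_0$. By Lemma~\ref{lem:book}, it reduces the residual by the factor $2^{-i}$ at cost $\Oc(\sqrt n(i+\log\bar\kappa))$. For large $i$ this is within the budget $2^i$.

Suppose that there are infinitely many rounds. Let $\hat z_i$ be the point at which the full step is rejected in round $i$, and let $\hat\delta_i$ be its residual. For large $i$, the call that follows moves by at most $10\bar\kappa^2\hat\delta_i$ and leaves a residual of at most $2^{-i}\hat\delta_i$. The accepted full steps of round $i+1$ then move by at most $1000(i+1)2^{-i}\hat\delta_i\le\hat\delta_i$ in total. Hence $\hat z_i$ converges to some $\bar z\in Z_*$, and for large $i$,
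\[
\|\hat z_i-\bar z\|\le22\bar\kappa^2\hat\delta_i,\qquad\hat\delta_i\le2^{1-i}\delta_{\rm in}.
\]
By Lemma~\ref{lem:quad}, the full step from $\hat z_i$ has length at most $C\hat\delta_i$ and residual at most $C\hat\delta_i^2$, with $C$ independent of $i$. It is therefore accepted for large $i$, which is a contradiction.

So there is a last round $i$, and all full steps in it are accepted. By \eqref{eq:test}, its iterates converge to some $\bar z\in Z_*$ and satisfy
\[
\|G(z)\|\le\|z-\bar z\|\le1000i\,\|G(z)\|.
\]
Lemma~\ref{lem:quad} now gives $\|z^+-\bar z\|\le1000iC\|z-\bar z\|^2$ for all late iterates.
\end{proof}

\subsection{Complexity analysis}

The constants in Lemma~\ref{lem:quad} depend on the smallest nonzero eigenvalue of $\bar z$ and the smallest nonzero singular value of $\bar J$. We now remove both. Let $a_1\le\dots\le a_n$ be the moduli of the eigenvalues of $\bar z$. The \emph{scales} of $\bar z$ are the $n$ numbers
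\[
\Lambda_i=(a_1^2+\dots+a_i^2)^{1/2},\qquad i=1,\dots,n.
\]
Away from these scales, one Newton step achieves the residual bound of a whole path phase.

\begin{proposition}\label{prop:gap}
Let $\bar z\in Z_*$, $\|z-\bar z\|\le\rho$ and $0<\tau\le10^{-3}$. If no scale of $\bar z$ lies in the interval $(\tau^2\rho,\tau^{-2}\rho)$, then $z^+=\Newton(z,\rho,\tau)$ satisfies
\[
\|z^+-z\|\le5\rho,\qquad\|G(z^+)\|\le4\sqrt\tau\rho .
\]
\end{proposition}

\begin{proof}
Put $\Lambda_0=0$, and let $j\ge0$ be the largest index with $\Lambda_j\le\tau^2\rho$. Call the $j$ eigenvalues of $\bar z$ of least modulus small. Any other eigenvalue has modulus at least $\Lambda_{j+1}-\Lambda_j\ge(\tau^{-2}-\tau^2)\rho$.

By the Hoffman--Wielandt inequality, the eigenvalues of $z$ in the positions of the small ones have Euclidean norm at most $2\rho$. The others have modulus at least $(\tau^{-2}-2)\rho\ge\rho/(2\tau^2)$. Thus $\beta$ consists exactly of the small positions, and
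\[
\|\bar z-\tilde z\|\le3\rho,\qquad\mu\ge\rho/(2\tau^2).
\]
In Lemma~\ref{lem:step} we obtain $\omega\le145\tau^2\rho\le\t\rho\tau/\t\rho\,\rho$ or, more simply, $\omega\le\tau\rho$. Hence $B\le4\rho\le\mu/4$, and $\|z^+-z\|\le B+\rho\le5\rho$. Finally, \eqref{eq:step} gives
\[
\|G(z^+)\|\le2\sqrt\tau\rho+12\tau\rho+768\tau^2\rho\le4\sqrt\tau\rho .\qedhere
\]
\end{proof}

The solution nearest to the current iterate changes during a run, and so do its scales. We therefore charge the rejected steps to a single solution chosen at the end of the run.

\begin{proposition}\label{prop:count}
If $\delta_0>\varepsilon>0$ and $\bar\chi$ is admissible, then Algorithm~\ref{alg:inner} stops at cost
\[
\Oc\big(n^{3/2}\log\bar\chi+n\log\log(16+\delta_0/\varepsilon)\big).
\]
\end{proposition}

\begin{proof}
Let $K$ be the last iteration executed, which exists by Lemma~\ref{lem:book}. Let $\bar z$ be a solution nearest to $z^K$, and put $d_k=\|z^k-\bar z\|$. Call a rejected Newton step $k$ \emph{spectral} if $d_k\le\rho_k$, and \emph{short} if $d_k>\rho_k$. Iteration $K$ is accepted, so all rejected steps have $k<K$.

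\emph{Spectral rejections.} We claim that there are at most $32n$ of these for each value $M$ of $M_k$. By Proposition~\ref{prop:gap} and \eqref{eq:suff}, each has a scale $\Lambda_i$ of $\bar z$ in $(\tau_k^2\rho_k,\tau_k^{-2}\rho_k)$. Equivalently,
\begin{equation}\label{eq:window}
M^{-17}\Lambda_i<\delta_k<M^{15}\Lambda_i .
\end{equation}
Let $k<l$ be two rejected Newton steps with the same value $M$. Since $M_{k+1}=M^{1/2}$, some iteration between them raises the parameter from $M^{1/2}$ to $M$. That iteration is not a rejected path phase, because $N_l<M$. So it is an accepted step, and $\delta_l\le\delta_k/M$. Thus \eqref{eq:window} holds for at most $32$ such rejections for each $i$, which proves the claim.

\emph{Short rejections.} We claim that
\begin{equation}\label{eq:short}
\sum_{k\ \text{short}}\log M_k\le20\log\bar\chi .
\end{equation}
Consider $u_k=\log^+(d_k/(10\rho_k))$. We have $u_0\ge0$, and $u_K\le\log\bar\chi$ by admissibility. This quantity changes as follows.
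\begin{itemize}
\item At an accepted step, $u_{k+1}\ge u_k$. Indeed, if $u_k>0$, then $d_{k+1}\ge d_k-5\rho_k\ge d_k/2$, while $\rho_{k+1}=M_k^2\delta_{k+1}\le\delta_k\le\rho_k/2$.
\item At a rejected Newton step, $d_{k+1}=d_k$ and $\rho_{k+1}=\rho_kM_k^{-1/2}$, so $u_{k+1}\ge u_k$. If the step is short, then $u_k\le\log(d_k/\rho_k)$. Since $M_k\ge10^4$, we get
\[
u_{k+1}\ge\log(d_k/\rho_k)+\tfrac12\log M_k-\log10\ge u_k+\tfrac14\log M_k .
\]
\item At a rejected path phase, $u_{k+1}\ge u_k-\log N_k$. By Lemma~\ref{lem:book}(a), these losses total at most $4\log\bar\chi$.
\end{itemize}
Summing over $k<K$ proves \eqref{eq:short}.

\emph{Cost of the path phases.} A phase with parameter $N$ costs $\Oc(\sqrt n\log N)$. Either it is the first phase with this value of $N$, or it directly follows a rejected Newton step with $M_k=N^2$. By the two claims and Lemma~\ref{lem:book}(a), the sum of $\log N$ over all phases is at most
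\[
(1+32n)\cdot4\log\bar\chi+10\log\bar\chi .
\]
The phases therefore cost $\Oc(n^{3/2}\log\bar\chi)$.

\emph{Cost of the Newton steps.} By Lemma~\ref{lem:book}(b), their levels are at most $\Oc(\log\log(16+\delta_0/\varepsilon))$. By the two claims, the number of rejected Newton steps is
\[
\Oc\big(n\log\log(16+\delta_0/\varepsilon)+\log\bar\chi\big).
\]
By Lemma~\ref{lem:book}(b) and (c), the accepted steps obey the same bound. Each Newton step costs $1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:exist} and~\ref{as:eb} hold, and define $R$ and $\chi$ by \eqref{eq:chi}. For every $\varepsilon>0$, Algorithm~\ref{alg:outer} finds $z$ with $\|G(z)\|\le\varepsilon$ after
\[
\Oc\big(n^{3/2}\log\chi+n\log\log(16+R/\varepsilon)\big)
\]
linear systems. In particular, if problem \eqref{prob} satisfies \eqref{eq:ebF}, it finds $w$ with $\|F(w)\|\le\varepsilon$ after
\[
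\Oc\Big(n^{3/2}\log\Big(\frac{C_\A}{\gamma_l}\Big(1+\frac Rr\Big)\Big)+n\log\log\Big(16+\frac{C_\A R}{\varepsilon}\Big)\Big)
\]
linear systems.
\end{theorem}

\begin{proof}
The second admissible number in Lemma~\ref{lem:adm} satisfies $\log\bar\chi=\Oc(\log\chi)$. Apply Proposition~\ref{prop:count} to each call, as in the proof of Theorem~\ref{thm:global}, and then Lemma~\ref{lem:outer}. For the second statement, use the tolerance $\varepsilon/C_\A$, return $w(z)$, and apply Lemma~\ref{lem:transfer}.
\end{proof}

For \eqref{prob}, the number $\chi$ may depend on $b$ and $c$, unlike the condition number of \citet{VY96}. For the following problem it depends only on the operator.

\begin{corollary}\label{cor:qp}
Let $\mathcal Q:\Sb\to\Sb$ be self-adjoint with spectrum in $[1/\kappa_{\mathcal Q},1]$. For every $c\in\Sb$, the minimizer of $\frac12\ip{x}{\mathcal Qx}+\ip{c}{x}$ over $\K$ can be computed to within $\varepsilon\|c\|$ with
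\[
\Oc\big(n^{3/2}\log(2\kappa_{\mathcal Q})+n\log\log(16+1/\varepsilon)\big)
\]
linear systems.
\end{corollary}

\begin{proof}
The minimizer is $\Pi(\bar z)$, where $\Pi(-\bar z)=\mathcal Q\Pi(\bar z)+c$. This is \eqref{eq:G} with $U=(I+\mathcal Q)^{-1}(I-\mathcal Q)$ and $g=-(I+\mathcal Q)^{-1}c$. For all $z$,
\[
\|G(z)\|\ge\tfrac12(1-\|U\|)\|z-\bar z\|\ge\|z-\bar z\|/(\kappa_{\mathcal Q}+1).
\]
Apply Theorem~\ref{thm:main} with $\kappa=\kappa_{\mathcal Q}+1$, $\eta=\infty$, $z_{\rm in}=0$ and tolerance $\varepsilon\|c\|/\kappa$. Here $R\le\kappa\|g\|\le\kappa\|c\|$.
\end{proof}

The optimal value of an SDP with integer data is an algebraic number, and the general bound separating it from zero is doubly exponentially small. A linear rate reaches this precision only after exponentially many iterations. Theorem~\ref{thm:main} reaches it after polynomially many.

\begin{corollary}\label{cor:exact}
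Let \eqref{prob} have integer data of total bit length at most $L$, where $L\ge n+m$. Take $\sigma=1$ and $z_{\rm in}=0$. If Assumptions~\ref{as:exist} and~\ref{as:eb} hold with $\kappa,R,1/\eta\le2^L$, then $L^{\Oc(1)}$ linear systems of Algorithm~\ref{alg:outer} suffice to decide whether the optimal value is positive, zero or negative.
\end{corollary}

\begin{proof}
The optimal value is the only real number $v$ for which the integer quadratic system
\[
\A(XX^\top)=b,\qquad\A^*y+SS^\top=c,\qquad\ip{c}{XX^\top}=b^\top y=v
\]
has a real solution $(X,S,y)$ with $X,S$ block diagonal. Eliminating this block of $L^{\Oc(1)}$ existential variables gives a quantifier-free formula in $v$ whose polynomials have integer coefficients of bit length $2^{L^{\Oc(1)}}$ \citep[Chapter 14]{BPR06}. The formula defines one point, so $v$ is a root of one of its nonzero polynomials. By Cauchy's root bound, either $v=0$ or $|v|\ge\zeta:=2^{-2^{p(L)}}$, for a fixed polynomial $p$.

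Run the algorithm with $\varepsilon=\zeta2^{-L}/(3(1+\|c\|))<\eta$. Its output satisfies
\[
|\ip{c}{\Pi(z)}-v|\le\|c\|\kappa\varepsilon\le\zeta/3,
\]
which determines the sign of $v$. By Theorem~\ref{thm:main}, the cost is $L^{\Oc(1)}$.
\end{proof}

This corollary counts operations on real numbers. It makes no claim about bit complexity.

\section{Examples}\label{sec:examples}

\subsection{Spurious fixed points of the SSNCP step}

SSNCP takes a regularized Newton step for $F$, using weight $0$ on the $\beta\beta$ block in \eqref{eq:D}. It then changes $x$ so that the eigenvalues of $\mathcal Z(w)$ of modulus below a threshold $\vartheta/2$ become zero. Take $\sigma=1$ and consider the following problem with one block of order four:
\begin{equation}\label{eq:ex}
\begin{gathered}
\min\ x_{44}\quad\text{s.t.}\quad x\succeq0,\quad x_{11}=1,\quad x_{12}=0,\quad x_{13}=0,\\
x_{22}+x_{33}-2x_{14}=0,\quad x_{22}-x_{33}=0 .
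\end{gathered}
\end{equation}
It has the KKT point $w_*=(0,x_*)$ with $x_*=\diag(1,0,0,0)$ and $\mathcal Z(w_*)=\diag(1,0,0,-1)$. Both the primal and the dual problem are strictly feasible. Let $E=\A^*e_5=\diag(0,1,-1,0)$.

\begin{proposition}\label{prop:counter}
For \eqref{eq:ex}, we have $W_*=\{w_*\}$ and \eqref{eq:ebF} holds. For all $\vartheta\in(0,1)$, $a\in(0,\vartheta/2)$ and $\tau>0$, the exact SSNCP step followed by its correction maps $w_a=(ae_5,x_*-aE)$ to itself.
\end{proposition}

\begin{proof}
Suppose that $F'(w_*;(d_y,d_x))=0$. Put $d_s=-\A^*d_y$ and $h=d_x-d_s$. Then $\A d_x=0$ and $d_x=\Pi'(\mathcal Z(w_*);h)$. With $\beta=\{2,3\}$, the expansion in the proof of Lemma~\ref{lem:expand} shows that
\[
(d_s)_{11}=(d_s)_{12}=(d_s)_{13}=0,\qquad
(d_x)_{24}=(d_x)_{34}=(d_x)_{44}=0,\qquad
(d_s)_{14}=-(d_x)_{14}.
\]
It also shows that $(d_x)_{\beta\beta}$ and $(d_s)_{\beta\beta}$ are positive semidefinite and orthogonal. Hence $0=\ip{d_x}{d_s}=-2(d_x)_{14}^2$.

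The fourth constraint now forces $(d_x)_{\beta\beta}=0$, and the first three give $d_x=0$. The first row of $d_s$ vanishes, so $d_s$ is a multiple of $E$. Positive semidefiniteness of its $\beta\beta$ block gives $d_s=0$, and so $d_y=0$.

Since $F$ is Lipschitz and directionally differentiable, it follows that $\|F(w)\|\ge\gamma_l\|w-w_*\|$ near $w_*$ for some $\gamma_l>0$. The set $W_*$ is convex, so $W_*=\{w_*\}$.

Next, $\mathcal Z(w_a)=\mathcal Z(w_*)$ and $F(w_a)=(0,-aE)$. Let $D_0$ be the multiplier with weight $0$ on the $\beta\beta$ block, so that $D_0E=0$. The Jacobian used by SSNCP is
\[
(d_y,d_x)\mapsto\big(\A D_0(d_x+\A^*d_y),\ d_x-D_0(d_x+\A^*d_y)\big),
\]
and it fixes $(0,E)$. The Newton direction is therefore $(0,aE/(1+\tau))$. It creates the two eigenvalues $\pm a/(1+\tau)$ in $\mathcal Z$. The correction removes them by subtracting $aE/(1+\tau)$ from $x$, which restores $w_a$.
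\end{proof}

The points $w_a$ are arbitrarily close to $w_*$, and they lie on the active manifold because $\mathcal Z(w_a)=\mathcal Z(w_*)$. The threshold is below the smallest nonzero eigenvalue, which is $1$. The local convergence theorem in Section~4.2 of \citet{DHDW25} asserts that the corrected steps from such a point are all accepted and converge to a solution. By Proposition~\ref{prop:counter}, these two assertions cannot both hold.

\subsection{The error bound does not control the eigenvalues}

Consider the linear SDP
\[
\min\ x_{22}\quad\text{s.t.}\quad x_{11}=1,\quad x_{12}-p=a,\quad x\succeq0,\quad p\ge0,
\]
with $x$ of order two, $a\ge0$ and $\sigma=1$. Its solution $\bar z$ has the eigenvalue $-2a$ in the block of $p$.

At $a=0$, the elements $D$ of the Clarke Jacobian of $\Pi$ have weights $1,\frac12,0$ on the entries $11,12,22$, and any weight in $[0,1]$ on $p$. If $Jh=0$, then $Dh\in\ker\A$ and $h-Dh\in\operatorname{range}\A^*$. Orthogonality gives $h_{12}=0$, and then $Dh=h-Dh=0$. By Clarke's inverse function theorem, $G$ is bi-Lipschitz near the solution. The parameter $a$ only shifts $g$. By the last part of the proof of Lemma~\ref{lem:transfer}, Assumption~\ref{as:eb} therefore holds with the same $\kappa$ and $\eta$ for all small $a$. So Theorem~\ref{thm:main} is uniform in $a$, although the smallest nonzero eigenvalue tends to zero.

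For \eqref{eq:G}, tiny eigenvalues arise even from data with entries of bounded bit length. Take $n/2$ blocks of order two and the equations
\[
z_1=\begin{pmatrix}1&1/2\\1/2&0\end{pmatrix},\qquad
z_{i+1}=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac{|z_i|_{22}}{4}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Here $\|U\|\le1/2$, so we may take $\kappa=4$, $\eta=\infty$ and $\chi=6$. The off-diagonal entries $a_i$ of the solution satisfy $a_{i+1}=a_i^2/\big(2\sqrt{1+4a_i^2}\big)$. The last block thus has a nonzero eigenvalue of modulus at most $2^{-2^{n/2}}$. Any bound proportional to the logarithm of its reciprocal is exponential in $n$. Theorem~\ref{thm:main} gives $\Oc(n^{3/2}+n\log\log(16+R/\varepsilon))$.

\section{Conclusion}\label{sec:conclusion}

A local error bound alone yields a Newton method for SDP whose total number of linear systems is polynomial in the matrix order, logarithmic in the condition number and doubly logarithmic in the accuracy. The method also converges Q-quadratically, and it keeps the interior point complexity when the error bound fails. Weight $1/2$ on the thresholded block makes the Newton step effective away from the $n$ scales of a solution, and each scale can obstruct only boundedly many steps at each level. We do not know whether the factor $n^{3/2}$ can be lowered. Extending the analysis to finite precision and inexact linear solves is also left open.

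\paragraph{Typographical correction.}
In the proof of Proposition~\ref{prop:gap}, the bound on $\omega$ should read $\omega\le145\tau^2\rho\le\tau\rho$.

\end{document}
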